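\documentclass[reqno,11pt]{amsart}
\usepackage{a4wide,enumerate,amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ez}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Polynomial John constants]{Polynomial John constants for almost minimizers of Wulff perimeters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By a theorem of David and Semmes, almost minimizers of a Wulff perimeter $P_K$ in $\R^n$ satisfy a local John condition. We ask how fast the John constant grows with the dimension. For the Euclidean perimeter we show that the answer is $n^{1+o(1)}$. For every origin-symmetric $K$, with no smoothness or ellipticity, the constant is at most $n^{2+o(1)}$ in the norm defined by $K$.

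It follows that, for symmetric $K$, the sets in the selection principle of Su and Zhang are John domains with a polynomial constant once they are $c/n$-close to $K$. The order of this threshold is optimal.
\end{abstract}

\maketitle

\section{Introduction}

Fix $n\ge2$ and a bounded open convex set $K\subset\R^n$ with $0\in K$, and write $h_K(\xi)=\sup_{x\in K}x\cdot\xi$. For a set $E$ of locally finite perimeter, with reduced boundary $\partial^*E$ and outer normal $\nu_E$, put
$$\mu_E:=h_K(\nu_E)\,\mathcal H^{n-1}\llcorner\partial^*E,\qquad P_K(E;\Omega):=\mu_E(\Omega).$$
This is the Wulff perimeter. The Euclidean unit ball $K=B$ gives the usual perimeter.

\begin{defn}\label{def:min}
Let $\ez\ge0$. The set $E$ is \emph{$\ez$-minimizing} in an open set $\Omega$ if
\begin{equation}\label{min}
P_K(E;\Omega')\le P_K(F;\Omega')+\ez|E\Delta F|
\end{equation}
whenever $\Omega'$ is open and $E\Delta F\Subset\Omega'\Subset\Omega$. It is an \emph{$(\ez,r)$-minimizer} if it is $\ez$-minimizing in $x+rK$ for every $x\in E$.
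\end{defn}

We identify an $(\ez,r)$-minimizer $E\ne\R^n$ with its set of points of density one. By the density estimates \cite{ANP}, $E$ is then open and is the interior of its closure.

Su and Zhang \cite{SZ} observed that $(\ez,r)$-minimizers close to $K$ are John domains. They deduced a trace inequality, and used it to replace a step in the proof of the quantitative Wulff inequality of Figalli, Maggi and Pratelli \cite{FMP} by a selection principle. The constants of \cite{FMP} are polynomial in $n$. In \cite{SZ}, the John constant $J(n)$ and the required closeness $\delta(n)$ are unspecified. This suggests the following question.
\begin{center}
\emph{How does the John constant of an almost minimizer depend on the dimension?}
\end{center}

\subsection{Literature: quasiminimizers and John domains}
The John property used in \cite{SZ} is due to David and Semmes \cite{DS}, who proved it for the larger class of quasiminimizers. Porosity of quasiminimizers in metric spaces was established in \cite{KKLS}, and a local John property for the complement of a quasiminimal set in \cite{LT}. For area minimizers, related connectivity estimates go back to Bombieri and Giusti \cite{BG}. The relation between John domains and trace inequalities is studied further in \cite{SWZ}.

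The known proofs of such properties use compactness, or density and covering estimates that lose a factor exponential in $n$. For the volume density this loss is unavoidable: if $K$ is a cube, an orthant is a minimizer and has density $2^{-n}$ at its vertex. We know of no subexponential bound for the John constant, even for area minimizers.

\subsection{John constants}
Definition~\ref{def:min} is invariant under applying a linear isomorphism to both $E$ and $K$, so we measure lengths and distances in an invariant way. Let $\kappa\ge1$ satisfy $-K\subset\kappa K$ and set $L:=\frac12(K-K)$. Then
\begin{equation}\label{KL}
K\subset2L,\qquad L\subset\tfrac{1+\kappa}2K\subset\kappa K .
\end{equation}
We denote by $\|\cdot\|$ the norm with open unit ball $L$, and by $\ell$ and $\dist$ the corresponding length and distance. The \emph{depth} of $x\in E$ is
$$d(x):=\sup\{t>0:\ x+tK\subset E\},$$
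and $d:=0$ outside $E$. If $K=-K$ we take $\kappa=1$. Then $L=K$ and $d=\dist(\cdot,\R^n\setminus E)$. Put
$$p:=\begin{cases}1&\text{if $K$ is an ellipsoid centered at the origin},\\ 1+\kappa&\text{otherwise}.\end{cases}$$

\begin{thm}\label{main}
For every $\alpha>0$ there is a constant $C=C(\kappa,\alpha)$, independent of $n$, with the following property. Let $E$ be an $(\ez,r)$-minimizer of $P_K$ with $\ez r\le n$. Then every $x\in E$ is joined, by a curve $\gamma\subset E\cap(x+rK)$ with $\ell(\gamma)\le r$, to a point $y$ with
\begin{equation}\label{end}
d(y)\ge\frac r{Cn},
\end{equation}
in such a way that
\begin{equation}\label{john}
\ell(\gamma[x,z])\le Cn^{p+\alpha}\,d(z)\qquad\text{for all }z\in\gamma .
\end{equation}
\end{thm}

One may always decrease $r$, so the theorem applies at every scale below $\min\{r,n/\ez\}$. If $m_KB\subset K\subset M_KB$, passing to Euclidean lengths and distances costs a factor $M_K/m_K$, which is at most $n$ in the normalization of \cite{SZ}.

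\begin{prop}\label{sharp}
\begin{enumerate}[(i)]
\item If $K=-K$, then $E=K\cup\big((1+\frac4n)K\setminus(1+\frac2n)\overline K\big)$ is a $(2n,\frac12)$-minimizer, and $d\le\frac1n$ on its outer component.
\item If $K=B$ and $n\ge5$, there is a $(5,\frac n5)$-minimizer $E\ni0$ in which every curve from $0$ to a point of depth greater than $\frac\pi{n-1}$ contains a point $z$ with $\ell(\gamma[0,z])\ge\frac{n-1}\pi d(z)$.
\end{enumerate}
\end{prop}

Thus \eqref{end} has the optimal order for every symmetric $K$, and for the Euclidean perimeter the best constant in \eqref{john} is $n^{1+o(1)}$. The best exponent valid for all symmetric $K$ lies in $[1,2]$, and we do not determine it. For an arbitrary $K$ with barycenter at the origin one can take $\kappa=n$. Theorem~\ref{main} then gives a proof of the John property independent of \cite{DS}, but not a polynomial bound.

\subsection{Application: minimizers close to the Wulff shape}

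\begin{cor}\label{cor}
Let $E$ and $C$ be as in Theorem~\ref{main}, and suppose that
$$(1-\delta)K\subset E\subset(1+\delta)K\qquad\text{with }\ \delta\le\frac r{4Cn}.$$
Then $E$ is a John domain with center $0$: every $x\in E$ is joined to $0$ by a curve $\gamma\subset E$ with $\ell(\gamma[x,z])\le2Cn^{p+\alpha}d(z)$ for all $z\in\gamma$.
\end{cor}

The sets selected in the proof of \cite[Proposition 1.6]{SZ} are $(n+2,10)$-minimizers, so the corollary applies to them with $r=\frac12$. By Proposition~\ref{sharp}(i), an almost minimizer may be disconnected when $\delta$ is a larger multiple of $r/n$.

To prove Theorem~\ref{main} we follow a large set of reachable points, chosen so that its neighborhoods grow at a controlled exponential rate $\Lambda$. Within distance $O(1/\Lambda)$ of such a set all our estimates are dimension free, and the set can be advanced at depth $c/\Lambda$. The rate may increase along the way. However, as a function of time it satisfies a one-sided $A_1$ condition with constant close to $p$, and this limits the increase to about $n^{p-1}$.

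Several ingredients have known models. The mean convexity of inner parallel sets is used in \cite{CC}, and Lemma~\ref{inner} is a penalization in the spirit of \cite{CL}. The choice of a subset in Lemma~\ref{reg} parallels Petridis' proof of Pl\"unnecke's inequality \cite{P}. The final iteration is a discrete version of the higher integrability of $A_1$ weights \cite{BSW}. In the Euclidean case we use an entropy analogue of the Gaussian monotonicity formula \cite{H}, based on de Bruijn's identity \cite{S}.

Section~\ref{sec:curves} proves Theorem~\ref{main} and Corollary~\ref{cor}, apart from the Euclidean case of one lemma, which is treated in Section~\ref{sec:euclid}. Proposition~\ref{sharp} is proved in the Appendix.

\section{John curves in almost minimizers}\label{sec:curves}

\subsection{Preliminary}
We use the basic theory of sets of finite perimeter as in \cite{M}, including the submodularity $\mu_{F\cap G}+\mu_{F\cup G}\le\mu_F+\mu_G$. We call $E$ \emph{inward} (respectively \emph{outward}) $\ez$-minimizing if \eqref{min} holds for competitors $F\subset E$ (respectively $F\supset E$). By submodularity, a set with both properties is $\ez$-minimizing.

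\begin{lem}\label{lattice}
Let $\Omega$ be open and $\beta\ge0$. All sets below are assumed to have locally finite perimeter, and minimality is meant in $\Omega$.
\begin{enumerate}[(a)]
\item A countable union of inward $\beta$-minimizing sets is inward $\beta$-minimizing. A countable intersection of outward $\beta$-minimizing sets is outward $\beta$-minimizing.
\item Let $F_1\subset F_2$, and let $\phi\ge0$ be Lipschitz with compact support in $\Omega$. If $F_2$ is inward $\beta$-minimizing, then
\begin{equation}\label{in}
\int\phi\,d\mu_{F_2}\le\int\phi\,d\mu_{F_1}+\int_{F_2\setminus F_1}\big(h_K(D\phi)+\beta\phi\big).
\end{equation}
If $F_1$ is outward $\beta$-minimizing, then
\begin{equation}\label{out}
\int\phi\,d\mu_{F_1}\le\int\phi\,d\mu_{F_2}+\int_{F_2\setminus F_1}\big(h_K(-D\phi)+\beta\phi\big).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Taking complements and replacing $K$ by $-K$ exchanges the two notions, so we treat the inward case.

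(a) Let $G\subset F=\bigcup_iF_i$ with $F\setminus G\Subset\Omega'\Subset\Omega$. Put $G_0=G$ and $G_i=G_{i-1}\cup F_i$. Comparing $F_i$ with $F_i\cap G_{i-1}$ and using submodularity gives
$$P_K(G_i;\Omega')\le P_K(G_{i-1};\Omega')+\beta|G_i\setminus G_{i-1}|.$$
Sum over $i$ and use lower semicontinuity.

(b) For almost every $s>0$, comparing $F_2$ with $F_1\cup(F_2\cap\{\phi\le s\})$ gives
$$\mu_{F_2}(\{\phi>s\})\le\mu_{F_1}(\{\phi>s\})+\int_{\{\phi=s\}\cap F_2\setminus F_1}h_K\Big(\frac{D\phi}{|D\phi|}\Big)d\mathcal H^{n-1}+\beta|\{\phi>s\}\cap F_2\setminus F_1|.$$
Integrate in $s$ and use the coarea formula.
\end{proof}

From now on $E$ is an $(\ez,r)$-minimizer and $E_t:=\{d>t\}$. The function $d$ is Lipschitz, and $h_K(-Dd)=1$ almost everywhere in $E$. Hence almost every $E_t$ has locally finite perimeter, and for Borel $\phi\ge0$,
\begin{equation}\label{coarea}
\int_{E\setminus E_t}\phi=\int_0^t\!\!\int\phi\,d\mu_{E_s}\,ds .
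\end{equation}
If $\{y_i\}$ is dense in $tK$, then $E_t\subset\bigcap_i(E-y_i)\subset\{d\ge t\}$, because $E$ is the interior of its closure. So for almost every $t$,
\begin{equation}\label{erosion}
E_t=\textstyle\bigcap_i(E-y_i)\quad\text{up to a null set}.
\end{equation}

\subsection{An almost minimizer at positive depth}
The set $E_t$ need not be inward minimizing. The next lemma repairs this at a dimension-free cost.

\begin{lem}\label{inner}
Let $N$ be a bounded open set, let $0<\beta\le\Lambda$ with $2\ez\le\beta$, and put $N_j:=N+\frac j\Lambda L$. Suppose that $E$ is $\ez$-minimizing in $N_4$. Then for almost every $t\in(0,\frac1{2\Lambda})$ there is a set $W\subset E_t$ which is $\beta$-minimizing in $N$ and satisfies
$$|(E\setminus W)\cap N|\le\frac{39\,t\Lambda^2}\beta|N_4|.$$
\end{lem}

\begin{proof}
For $s\le t$ we have $N_3+sK\subset N_4$. By \eqref{erosion} and Lemma~\ref{lattice}(a), almost every such $E_s$ is outward $\ez$-minimizing in $N_3$, and we may assume that $E_t$ is. Let
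$$\phi_1:=(1-\Lambda\dist(\cdot,N))_+,\qquad\phi_2:=(1-\Lambda\dist(\cdot,N_1))_+ .$$
By \eqref{KL}, $h_K(\pm D\phi_j)+\ez\phi_j\le3\Lambda$. Inequality \eqref{out} with $F_2=\R^n$ gives $\int\phi_2\,d\mu_{E_s}\le3\Lambda|N_4|$, so by \eqref{coarea}
$$v:=|(E\setminus E_t)\cap N_1|\le3t\Lambda|N_4| .$$

Let $W$ minimize $P_K(W;N_3)+\beta|E_t\setminus W|$ among the sets with $E_t\setminus N\subset W\subset E_t$. It exists by the direct method, and it is inward $\beta$-minimizing in $N$. If $F\supset W$ and $F\setminus W\Subset N$, then $F\cap E_t$ is a competitor, and so
\begin{align*}
P_K(W;N_3)\le P_K(F\cap E_t;N_3)&\le P_K(F;N_3)+P_K(E_t;N_3)-P_K(F\cup E_t;N_3)\\
&\le P_K(F;N_3)+\ez|F\setminus E_t|.
\end{align*}
Thus $W$ is also outward $\beta$-minimizing in $N$.

We have $\mu_W=\mu_{E_t}$ outside $\overline N$, and $\phi_1=1$ on $\overline N$. Using in turn the minimality of $W$, then \eqref{out} for $E_t\subset E$, and then \eqref{in} for $W\subset E$, we get
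\begin{align*}
\int\phi_1\,d\mu_W+\beta|E_t\setminus W|\le\int\phi_1\,d\mu_{E_t}&\le\int\phi_1\,d\mu_E+3\Lambda v\\
&\le\int\phi_1\,d\mu_W+\ez|E_t\setminus W|+6\Lambda v .
\end{align*}
In the last step we used that $D\phi_1=0$ on $N\supset E_t\setminus W$. Hence $|E_t\setminus W|\le12\Lambda v/\beta$, and $|(E\setminus W)\cap N|\le13\Lambda v/\beta$.
\end{proof}

\subsection{Slow sets}

\begin{defn}
Let $\Lambda>0$ and $M\ge1$. A bounded measurable set $G$ with $|G|>0$ is \emph{$(\Lambda,M)$-slow} if
$$|G+sL|\le Me^{\Lambda s}|G|\qquad\text{for all }s>0.$$
\end{defn}

For example, $x+RL$ is $(n/R,1)$-slow. Conversely, let $G$ be $(\Lambda,M)$-slow and $R=(|G|/|L|)^{1/n}$. The Brunn--Minkowski inequality gives $(1+s/R)^n\le Me^{\Lambda s}$, and the choice $s=eMR$ yields
\begin{equation}\label{BM}
\Lambda\ge\frac n{eMR}.
\end{equation}

\begin{lem}\label{reg}
Let $w\in BV(\R^n)$ have bounded support, with $0\le w\le1$, $\int w>0$ and $\int h_L(Dw)\le\Lambda\int w$. If $\Lambda'>\Lambda$, then $\{w>0\}$ contains a $(\Lambda',1)$-slow set $G$ with $|G|\ge(1-\Lambda/\Lambda')\int w$.
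\end{lem}

\begin{proof}
By the coarea formula, some $F=\{w>s\}$ with $0<s<1$ satisfies $\Lambda'|F|-P_L(F)\ge(\Lambda'-\Lambda)\int w$. Let $G$ maximize $\Lambda'|G|-P_L(G)$ among subsets of $F$. Then $|G|$ is as large as claimed, and $G$ is inward $\Lambda'$-minimizing for $P_L$ in $\R^n$. After removing a null set, $G$ has density one at each of its points. The standard lower volume density estimate uses only inward competitors (see the proof of \cite[Theorem 21.11]{M}). So $G$ has positive lower density at each point of $\overline G$, and therefore $|\overline G|=|G|$.

Let $\{y_i\}$ be dense in $sL$ and let $Z=(G+sL)\setminus\bigcup_i(G+y_i)$. By continuity, $|Z\cap(G+y)|=0$ for all $y\in sL$. Hence $Z$ has density zero at each of its points, and $|Z|=0$. By Lemma~\ref{lattice}(a), $G+sL$ is inward $\Lambda'$-minimizing for almost every $s$. Comparison with the empty set and the coarea formula give
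$$|G+sL|=|\overline G|+\int_0^sP_L(G+uL)\,du\le|G|+\Lambda'\int_0^s|G+uL|\,du .$$
Gronwall's lemma completes the proof.
\end{proof}

The next lemma converts slow growth inside an almost minimizer into slow growth in $\R^n$. It is the source of the exponent $p$.

\begin{lem}\label{key}
Let $q>p$. There are $\theta\in(0,\frac14]$ and $T,M\ge2$, depending only on $q$ and $\kappa$, with the following property. Let $\lambda>0$, and let $W$ be $\theta\lambda$-minimizing in an open set $N$. Let $\rho\ge0$ be locally Lipschitz on a neighborhood of $\overline W$, with $h_L(D\rho)\le1$, and suppose that $\overline W\cap\{\rho\le T/\lambda\}$ is a compact subset of $N$. If $m(s):=|W\cap\{\rho\le s\}|$ satisfies
$$0<m(s)\le e^{\lambda s}m(0)\qquad\text{for }0\le s\le T/\lambda,$$
then $W\cap\{\rho<T/\lambda\}$ contains a $(q\lambda,M)$-slow set of measure at least $m(0)/M$.
\end{lem}

\begin{proof}[Proof when $p=1+\kappa$]
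By scaling we take $\lambda=1$. For a small $\theta$ put
$$b:=1+\theta,\qquad\sigma:=e^{-b(T-1)/2},\qquad\phi:=(e^{-b\rho/2}-\sigma)_+^2,\qquad V:=\int_W\phi .$$
Since $\sigma^2m(T)\le e^{b-\theta T}m(0)$ and $V\ge(1-\sigma)^2m(0)$, we can fix $T=T(\theta)$ so large that
\begin{equation}\label{T}
V\ge\tfrac14m(0),\qquad\sigma^2m(T)\le\theta^3V .
\end{equation}
Differentiation and the Cauchy--Schwarz inequality give
\begin{equation}\label{Dphi}
h_L(D\phi)\le b\phi+b\sigma\sqrt\phi\le b,\qquad\int_Wh_L(D\phi)\le b^2V .
\end{equation}

Near $\overline W$, the function $\phi$ agrees with a Lipschitz function compactly supported in $N$: multiply it by a cutoff equal to one near $\overline W\cap\{\rho\le T\}$. Hence \eqref{in} applies with $F_1=\emptyset$ and $F_2=W$. For $w:=\phi\chi_W$ it gives
$$\int h_K(-Dw)=\int\phi\,d\mu_W+\int_Wh_K(-D\phi)\le2\int_Wh_L(D\phi)+\theta V\le(2b^2+\theta)V .$$
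By \eqref{KL}, $\int h_L(Dw)\le\frac{1+\kappa}2(2b^2+\theta)\int w$. The factor on the right is less than $q$ if $\theta$ is small, and Lemma~\ref{reg} with $\Lambda'=q$ provides the required set.
\end{proof}

The case $p=1$ is proved in Section~\ref{sec:euclid}.

\begin{rem}
For $K=(-1,1)^n$ the value $p=2$ in Lemma~\ref{key} cannot be lowered. Take $W=(0,\infty)^n$, $\rho=(\|x\|-1)_+$ and $\lambda=n$. Any set as in the conclusion has $R=\frac12+o(1)$ as $n\to\infty$, and the Brunn--Minkowski inequality with $s=n^{-1/2}$ forces $q\ge2$.
\end{rem}

\subsection{Construction of the curves}
We first advance a slow set by one step.

\begin{prop}\label{step}
Let $a>p$. There are $M,\Gamma,C_0\ge1$, depending only on $a$ and $\kappa$, with the following property. Let $G\subset E$ be $(\Lambda,M)$-slow with $\Lambda\ge C_0\ez$, and let $E$ be $\ez$-minimizing in $G+\frac{C_0}\Lambda L$. Then there are $\tau,\Lambda'>0$ and a $(\Lambda',M)$-slow set $G'\subset E$ such that
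\begin{enumerate}[(i)]
\item $1\le\Lambda\tau\le C_0$ and $\Lambda'\le C_0\Lambda$;
\item $\log(|G'|/|G|)-\Gamma\log(\Lambda'/\Lambda)\ge\Lambda\tau/a$;
\item every point of $G'$ is joined to a point of $G$ by a curve of length less than $\tau$ on which $d\ge1/(C_0\Lambda)$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $a=\omega^2q$ with $\omega>1$ and $q>p$, and take $\theta,T,M$ from Lemma~\ref{key}. Put
$$\lambda:=\frac\Lambda{\omega q},\qquad D_0:=T+\log(2M),\qquad\Gamma:=1+\frac{D_0}{\log\omega}.$$
Fix $A\ge2\omega qD_0$ so large that
\begin{equation}\label{A}
\frac A2\Big(\frac1{\omega q}-\frac1a\Big)\ge D_0+\Gamma\log(4q).
\end{equation}
The constant $C_0$ is taken large in terms of these.

Apply Lemma~\ref{inner} with $N=G+\frac{4A}\Lambda L$ and $\beta=\theta\lambda$. Since $|N_4|\le Me^{4A+4}|G|$, we obtain $t\ge2/(C_0\Lambda)$ and a set $W\subset E_t$ which is $\theta\lambda$-minimizing in $N$ and satisfies $|G\cap W|\ge|G|/2$. For $y$ in the open set $E_{t/2}\supset\overline W$ define
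$$\rho(y):=\min\big\{4A/\Lambda,\ \inf\{\ell(\gamma):\gamma\subset E_{t/2}\text{ joins $y$ to a point of $G$}\}\big\}.$$
Then $\rho$ is locally Lipschitz with $h_L(D\rho)\le1$. For $0\le s\le3A/\Lambda$, the set $\overline W\cap\{\rho\le s\}$ is a compact subset of $N$, and $m(s):=|W\cap\{\rho\le s\}|$ satisfies
\begin{equation}\label{m}
\tfrac12|G|\le m(s)\le Me^{\Lambda s}|G| .
\end{equation}
As $m$ is upper semicontinuous, $m(s)e^{-\lambda s}$ attains its maximum over $[0,A/\Lambda]$ at some $s_1$.

\medskip\noindent{\bf Case 1: $s_1+T/\lambda\le A/\Lambda$.}
Apply Lemma~\ref{key} to $(\rho-s_1)_+$. With $\tau:=s_1+T/\lambda$ and $\Lambda':=q\lambda=\Lambda/\omega$, it gives a $(\Lambda',M)$-slow set $G'\subset W\cap\{\rho<\tau\}$ with $|G'|\ge m(s_1)/M\ge e^{\lambda s_1}|G|/(2M)$. That is,
\begin{equation}\label{gain}
\log(|G'|/|G|)\ge\lambda\tau-D_0 .
\end{equation}
Since $\Gamma\log\omega\ge D_0$, this proves (ii).

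\medskip\noindent{\bf Case 2: $s_1+T/\lambda>A/\Lambda$.}
Then $\Lambda s_1\ge A/2$. Let $s_2$ maximize $m(s)e^{-4\Lambda s}$ over $[s_1,3A/\Lambda]$. By \eqref{m},
$$e^{4\Lambda(s_2-s_1)}\le m(s_2)/m(s_1)\le2Me^{\Lambda s_2}.$$
Hence $\Lambda s_2\le2A$, and $\tau:=s_2+T/(4\Lambda)\le3A/\Lambda$. Apply Lemma~\ref{key} to $(\rho-s_2)_+$, with $4\Lambda$ in place of $\lambda$. With $\Lambda':=4q\Lambda$, it gives a $(\Lambda',M)$-slow set $G'\subset W\cap\{\rho<\tau\}$ with $|G'|\ge m(s_2)/M\ge e^{\lambda s_2}|G|/(2M)$. So \eqref{gain} holds again, and (ii) follows from \eqref{A} because $\Lambda\tau\ge A/2$.

\medskip
In both cases (i) holds, and (iii) follows from $G'\subset\{\rho<\tau\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $M,\Gamma,C_0$ from Proposition~\ref{step} with $a:=p+\alpha/2$. Below, $C$ depends only on $\kappa$ and $\alpha$.

\medskip\noindent{\bf Step 1: A chain of slow sets.}
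Let $c_1:=1/(\kappa(1+eMC_0))$. Choose $0<s_0<c_1r/2$ so small that $d\ge s_0$ on $G_0:=x+s_0L$, and put $\Lambda_0:=n/s_0$.

Suppose that $G_k\subset E\cap(x+s_kL)$ is $(\Lambda_k,M)$-slow and that $s_k\le c_1r$. By \eqref{BM}, $\Lambda_k\ge n/(eMs_k)$. Hence $\Lambda_k\ge C_0n/r\ge C_0\ez$, and
\begin{equation}\label{sk}
s_k+C_0/\Lambda_k\le(1+eMC_0)s_k\le r/\kappa .
\end{equation}
In particular $G_k+\frac{C_0}{\Lambda_k}L\subset x+rK$. Proposition~\ref{step} therefore yields $\tau_k$, $\Lambda_{k+1}$ and $G_{k+1}\subset G_k+\tau_kL$. Put $s_{k+1}:=s_k+\tau_k$. By \eqref{sk}, $s_{k+1}\le Cs_k$ and $s_{k+1}\le r/\kappa$.

Let $R_k:=(|G_k|/|L|)^{1/n}$, and define $\varrho_k$ by
$$\varrho_k^{\,n+\Gamma}=R_k^n\Big(\frac n{eM\Lambda_k}\Big)^\Gamma.$$
By \eqref{BM}, $n/(eM\Lambda_k)\le\varrho_k\le R_k\le s_k$. Property (ii) gives
$$\varrho_{k+1}\ge\varrho_k\exp\Big(\frac{\Lambda_k\tau_k}{a(n+\Gamma)}\Big)\ge\varrho_k+\frac{n\tau_k}{eMa(n+\Gamma)} .$$
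Thus $s_k/C\le\varrho_k\le s_k$ for all $k$, and for $i\le j$,
\begin{equation}\label{budget}
\sum_{i\le k<j}\Lambda_k\tau_k\le a(n+\Gamma)\log\frac{\varrho_j}{\varrho_i}\le Cn\log\frac{Cs_j}{s_i}.
\end{equation}
Each term of the sum is at least $1$. So the construction stops at a finite index $j_*$, for which $s_{j_*}>c_1r$.

Since $G_j\subset G_i+(s_j-s_i)L$ and $G_i$ is slow, summing (ii) also gives
\begin{equation}\label{A1}
\sum_{i\le k<j}\Lambda_k\tau_k\le a\log M+a\Lambda_i(s_j-s_i)\qquad\text{if }i<j\text{ and }\Lambda_i\le\Lambda_j .
\end{equation}

\medskip\noindent{\bf Step 2: The rate is small somewhere at each scale.}
We claim that for every $j\le j_*$ there is $i\le j$ with
\begin{equation}\label{good}
s_j\le Cs_i,\qquad\Lambda_i\le Cn/s_j,
\end{equation}
and with $i<j$ if $s_j>2s_0$. If $s_j\le2s_0$, take $i=0$. Otherwise let $i_0$ be the last index with $s_{i_0}\le s_j/2$. Then $s_j\le Cs_{i_0}$, so \eqref{budget} gives $\sum_{i_0\le k<j}\Lambda_k\tau_k\le Cn$. As $\sum_{i_0\le k<j}\tau_k\ge s_j/2$, some $i\in[i_0,j)$ satisfies \eqref{good}.

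\medskip\noindent{\bf Step 3: The rate is never too large.}
We show that
\begin{equation}\label{rate}
\Lambda_j\le Cn^{p+\alpha}/s_j\qquad\text{for all }j\le j_* .
\end{equation}
Take $i$ as in \eqref{good}, and let $\Lambda_l$ be the largest of $\Lambda_i,\dots,\Lambda_j$. For $i\le k\le l$ put
$$I_k:=\sum_{k\le k'<l}\Lambda_{k'}\tau_{k'},\qquad T_k:=s_l-s_k .$$
By \eqref{budget}, $I_i\le Cn$. Let $a_1:=p+3\alpha/4$. By \eqref{A1}, we can fix $C_1=C_1(\kappa,\alpha)\ge C_0+1$ so large that
\begin{equation}\label{IT}
I_k\le a_1\Lambda_kT_k\qquad\text{whenever }I_k\ge C_1,
\end{equation}
and so that $1-a_1u\ge(1-u)^{p+\alpha}$ for $0\le u\le C_0/C_1$. If $I_k\ge C_1$, then with $u=\Lambda_k\tau_k/I_k$ we obtain
\begin{equation}\label{mono}
\frac{T_{k+1}}{T_k}=1-\frac{\tau_k}{T_k}\ge1-a_1u\ge\Big(\frac{I_{k+1}}{I_k}\Big)^{p+\alpha}.
\end{equation}

Let $k_*\ge i$ be the first index with $I_{k_*}<C_1$. By (i), $l-k_*\le C_1$, and $\Lambda_l\le C_0^{C_1}\Lambda_k$ for $k_*\le k\le l$. If $k_*=i$, then \eqref{rate} follows from \eqref{good}. Otherwise $1\le I_{k_*}<C_1$ and $T_{k_*}\le C/\Lambda_l$, so \eqref{mono} and \eqref{IT} give
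$$\frac C{\Lambda_l}\ge T_{k_*}\ge\frac{T_i}{I_i^{\,p+\alpha}}\ge\frac1{a_1\Lambda_iI_i^{\,p+\alpha-1}} .$$
Thus $\Lambda_j\le\Lambda_l\le C\Lambda_in^{p+\alpha-1}$, and \eqref{rate} again follows from \eqref{good}.

\medskip\noindent{\bf Step 4: The curve.}
Step 2 with $j=j_*$ gives $i<j_*$ with $\Lambda_i\le Cn/r$. Take any $y\in G_{i+1}$. By (iii), $d(y)\ge1/(C_0\Lambda_i)$, which is \eqref{end}.

Using (iii) repeatedly, join $y$ to a point of $G_i$, that point to a point of $G_{i-1}$, and so on down to $G_0$. Finish with a segment to $x$, and let $\gamma$ be the reversed curve. Its length is less than $s_{i+1}\le r/\kappa$, so $\gamma\subset x+rK$. On the initial segment, $\ell(\gamma[x,z])\le s_0\le d(z)$. On the piece from $G_k$ to $G_{k+1}$, \eqref{rate} and (iii) give
$$\ell(\gamma[x,z])\le s_{k+1}\le Cs_k\le\frac{Cn^{p+\alpha}}{\Lambda_k}\le Cn^{p+\alpha}d(z).$$
This is \eqref{john}.
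\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We may assume $C\ge1$. Let $t:=r/(Cn)$, and let $\gamma$ and $y$ be given by Theorem~\ref{main}. From $y+tK\subset(1+\delta)K$ we get $b:=1+\delta-t\ge0$ and $y\in b\overline K$. Continue $\gamma$ along the segment $y_s=(1-s)y$, $0\le s\le1$. Since $(1-\delta)K\subset E$,
$$d(y_s)\ge1-\delta-(1-s)b=t-2\delta+sb\ge t/2+sb .$$
By \eqref{KL}, the length from $x$ to $y_s$ is at most $r+2sb\le2Cn\,d(y_s)$.
\end{proof}

\section{The Euclidean case of Lemma~\ref{key}}\label{sec:euclid}

For symmetric $K$, the factor $2$ in Section~\ref{sec:curves} arose because the jump of $\phi\chi_W$ across $\partial W$ was added to the gradient of $\phi$. For the ball, a Gaussian smoothing makes the contribution of the jump negligible, while spreading the mass only by a dimension-free factor.

\begin{proof}[Proof of Lemma~\ref{key} when $p=1$]
By linear invariance, $K=L=B$. Choose $\theta\le\frac14$ with $(1+5\theta)/(1-\theta)<q$. We keep $\lambda=1$ and the objects $b,T,\sigma,\phi,V$ of Section~\ref{sec:curves}, which satisfy \eqref{T} and \eqref{Dphi}. Put
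$$\mu:=\phi\,\mu_W,\qquad S:=\mu(\R^n),\qquad F:=W\cap\{\phi>0\},\qquad\nu:=\nu_W .$$
If $S\le\theta V$, then $\int|D(\phi\chi_W)|\le(b^2+\theta)V\le(1+5\theta)V$, and Lemma~\ref{reg} concludes the proof. So assume $S>\theta V$. In what follows $c,C>0$ depend only on $q$. By \eqref{T}, and by \eqref{in} applied to $\min\{1,(T-\rho)_+\}$,
\begin{equation}\label{sizes}
|F|\le m(T)\le CS,\qquad\mu_W(\{\phi>0\})\le2m(T),\qquad\sigma^2\mu_W(\{\phi>0\})\le2\theta^2S .
\end{equation}

\medskip\noindent{\bf Step 1: Fisher information.}
Write $\dv_WX=\dv X-\nu\cdot DX\,\nu$. Since $W$ is $\theta$-minimizing, its first variation satisfies $|\int\dv_WX\,d\mu_W|\le\theta\int|X|\,d\mu_W$ for $X\in C^1_c(N;\R^n)$. Apply this to $\phi_jX$, where $X\in C^1(\R^n;\R^n)$ and the $\phi_j$ are mollifications of $\phi$. The bound $b\phi+b\sigma\sqrt\phi$ in \eqref{Dphi} is continuous, so we may pass to the limit. With \eqref{sizes} this gives
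$$\Big|\int\dv_WX\,d\mu\Big|\le\int|X|\big((b+\theta)\phi+b\sigma\sqrt\phi\big)d\mu_W\le(1+4\theta)\sqrt S\,\|X\|_{L^2(\mu)} .$$
Hence $\int\dv_WX\,d\mu=-\int X\cdot Y\,d\mu$ for some field $Y$ with $\int|Y|^2d\mu\le(1+4\theta)^2S$.

Let $g_t(x)=(2\pi t)^{-n/2}e^{-|x|^2/(2t)}$ and $f_t:=g_t*\mu$. Taking $X(y)=g_t(x-y)\xi$ with $\xi\in\R^n$, we find
$$Df_t(x)=\int g_t(x-y)\Big(Y(y)-\frac{(x-y)\cdot\nu(y)}t\,\nu(y)\Big)d\mu(y).$$
Apply the Cauchy--Schwarz inequality and integrate in $x$. The cross term vanishes by symmetry, and only one coordinate of the Gaussian enters the last term. Therefore
\begin{equation}\label{fisher}
\int\frac{|Df_t|^2}{f_t}\le\Big((1+4\theta)^2+\frac1t\Big)S .
\end{equation}

\medskip\noindent{\bf Step 2: Entropy.}
Let
$$\mathcal E(t):=-\int f_t\log(\sqrt tf_t)=-\iint\log\big(\sqrt tf_t(y+\sqrt tz)\big)\,g_1(z)\,dz\,d\mu(y).$$
By de Bruijn's identity $\frac d{dt}(-\int f_t\log f_t)=\frac12\int|Df_t|^2/f_t$ and \eqref{fisher}, we have $\mathcal E'\le2S$. We claim that
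\begin{equation}\label{init}
\limsup_{t\to0}\mathcal E(t)\le\frac S2\log(2\pi e)-\int\phi\log\phi\,d\mu_W\le CS .
\end{equation}
The second inequality follows from \eqref{sizes}. For the first, the blow-up theorem at $y\in\partial^*W$ gives
$$\liminf_{t\to0}\sqrt tf_t(y+\sqrt tz)\ge(2\pi)^{-1/2}\phi(y)e^{-(z\cdot\nu(y))^2/2}.$$
By Fatou's lemma, it suffices to check that the positive parts of $-\log(\sqrt tf_t(y+\sqrt tz))$ are uniformly integrable for small $t$. With $s=\sqrt t$,
$$\sqrt tf_t(y+\sqrt tz)\ge(2\pi)^{-n/2}e^{-(|z|+1)^2/2}\,s^{1-n}\mu(B_s(y)).$$
By the lower perimeter density estimate \cite[Theorem 21.11]{M}, the support of $\mu$ is covered by $C_*s^{1-n}$ balls of radius $s/2$, for all small $s$. Hence $\mu(\{y:s^{1-n}\mu(B_s(y))<\eta\})\le C_*\eta$ for all $\eta>0$, which gives uniform integrability. The constant $C_*$ depends on $n$ and $W$, but it does not enter \eqref{init}.

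Now fix $t=\theta^{-2}$, and write $f=f_t$ and $g=g_t$. From \eqref{init}, \eqref{fisher} and the Cauchy--Schwarz inequality,
\begin{equation}\label{ent}
-\int f\log f\le CS,\qquad\int|Df|\le(1+5\theta)S .
\end{equation}

\medskip\noindent{\bf Step 3: A slow set on which $f$ is bounded below.}
Let $u\ge0$ be bounded and measurable. The Cauchy--Schwarz inequality gives $g*u\le(g*u^2)^{1/2}$. Applied to each directional derivative, it also gives $|D(g*u)|\le\theta(g*u^2)^{1/2}$. Using \eqref{in} with the function $\phi\,(g*u)$, and \eqref{Dphi}, we get
\begin{equation}\label{dual}
\int uf=\int\phi\,(g*u)\,d\mu_W\le2\int_F(g*u^2)^{1/2}.
\end{equation}
The choice $u=f$ yields $\int f^2\le4|F|\le CS$. Together with \eqref{ent}, this gives $\int_{\{f<1\}}f\log(1/f)\le CS$. So for a small $\eta=\eta(q)\in(0,1)$,
$$\int\min\{f,\eta\}+\int(f-1/\eta)_+\le\int_{\{f\le\sqrt\eta\}}f+\sqrt\eta\,S+\eta\int f^2\le\theta S .$$
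The function $w:=\eta(\min\{f,1/\eta\}-\eta)_+$ has bounded support and takes values in $[0,1]$. It satisfies $\int w\ge\eta(1-\theta)S$ and $\int|Dw|\le\eta(1+5\theta)S$. By Lemma~\ref{reg} there is a $(q,1)$-slow set $H\subset\{f>\eta\}$ with $cS\le|H|\le S/\eta$.

\medskip\noindent{\bf Step 4: Return to $W$.}
By \eqref{dual} with $u=\chi_H$,
$$c\eta S\le\int_Hf\le2\int_F(g*\chi_H)^{1/2}.$$
Since $|F|\le CS$ and $g*\chi_H\le1$, there is $c_2=c_2(q)>0$ such that
$$G:=\{x\in F:\ g*\chi_H(x)\ge c_2\}$$
has measure $|G|\ge c_2S\ge c_2\theta\,m(0)/4$. If $x\in G$ and $|y|<s$, then $g*\chi_{H+sB}(x+y)\ge g*\chi_H(x)\ge c_2$. By Chebyshev's inequality,
$$|G+sB|\le\frac{|H+sB|}{c_2}\le\frac{e^{qs}S}{c_2\eta}\le\frac{e^{qs}|G|}{c_2^2\eta}.$$
So $G$ is the required set, for a suitable $M=M(q)$.
\end{proof}

\appendix
\section{Proof of the lower bounds}

\begin{proof}[Proof of Proposition~\ref{sharp}]
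Suppose that $Z:\R^n\to\overline K$ is locally Lipschitz, with $|\dv Z|\le\ez$ and $Z\cdot\nu_E=h_K(\nu_E)$ on $\partial^*E$. Then the divergence theorem shows that $E$ is $\ez$-minimizing in $\R^n$.

(i) Let $\psi$ be the piecewise affine function with values $0,1,-1,1$ at $0,1,1+\frac2n,1+\frac4n$, and equal to $1$ afterwards. The field $Z=\psi(\|x\|)x/\|x\|$ has the required boundary values, and
$$|\dv Z|=\Big|\psi'(\|x\|)+(n-1)\frac{\psi(\|x\|)}{\|x\|}\Big|\le2n .$$
The outer component has radial thickness $\frac2n$, so $d\le\frac1n$ on it.

(ii) Write $x=(x',x_n)$, and put
$$a:=\frac\pi{2(n-1)}\le\frac\pi8,\qquad g(x'):=a(1+|x'|^2),\qquad E:=\{|x_n|<g(x')\}.$$
On $\overline E$ define
$$u:=\frac{x_n}g,\qquad X:=\frac{Du}{|Du|},\qquad Y:=-\frac{(x',\,2au|x'|^2)}{1+|x'|^2},\qquad Z:=\sin\frac{\pi u}2\,X+\cos\frac{\pi u}2\,Y .$$
Direct computation gives
$$Y\cdot Du=0,\qquad|Y|^2\le\tfrac14+4a^2<1,\qquad\dv Y=-\frac\pi{2g},\qquad0\le|Du|-\frac1g\le2a .$$
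The level sets of $u$ are paraboloids with principal curvatures at most $2a$ in absolute value, so $|\dv X|\le2a(n-1)=\pi$. Hence $|Z|\le1$, $Z=\nu_E$ on $\partial E$, and
$$|\dv Z|=\Big|\sin\frac{\pi u}2\,\dv X+\frac\pi2\cos\frac{\pi u}2\Big(|Du|-\frac1g\Big)\Big|\le\pi+\pi a\le5 .$$
Extend $Z$ to be constant on each vertical half-line outside $E$. There $|\dv Z|\le\pi$, so $E$ is $5$-minimizing in $\R^n$.

On $\{|x'|\le1\}$ we have $d\le2a=\frac\pi{n-1}$. A curve from $0$ to a deeper point therefore contains a point $z$ with $|z'|=1$, and there $\ell(\gamma[0,z])\ge1\ge\frac{n-1}\pi d(z)$.
\end{proof}

\end{document}
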